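# Sharp bounds and growth rates of Rescaled L-moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical L-moment ratios lie between −1 and 1 at every order. The Rescaled L-moments of An, Zhang, Oja and Marron move the zero of these ratios to a chosen reference distribution, by dividing each expected spacing by that of the reference. We ask what remains of the classical bound, for absolutely continuous distributions with interval support and finite mean. For the Gaussian reference we find the best bound at every order $r\ge3$. It is asymptotic to $\{(8/\pi)\log r\}^{1/2}$. For a general reference, the best bound is subexponential in $r$ if and only if the reference quantile function extends holomorphically, with nonvanishing derivative, to the complex disc with diameter $(0,1)$. Otherwise it grows exponentially along a sequence of orders. So does the asymptotic variance of the sample version, under every distribution in the class with bounded density and finite variance. The unstable references include the Laplace distribution, Huber's least favourable distributions and some Gaussian mixtures.

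**Classification codes:** 62G30; 62G35; 30E05

## 1. Introduction

A summary of distributional shape is easier to read when its range is known. The L-moments $\lambda_r$ are convenient in this respect. Hosking (1990) showed that their ratios $\lambda_r^*=\lambda_r/\lambda_2$ satisfy

$$|\lambda_r^*|<1,\qquad r=3,4,\dots,\tag{1}$$

for continuous distributions with finite mean. These ratios vanish at the uniform distributions, whereas data are more often compared with the Gaussian distribution $\Phi$.

One way to move the zero is to change the orthogonal polynomials behind the L-moments, as in Decurninge (2014) and Hössjer and Karlsson (2022). Another was introduced by An et al. (2019) for screening genes. Write $\delta_{j:r}(F)=E(X_{(j+1):r}-X_{j:r})$ for the expected spacings of a sample of size $r$ from $F$. The *Rescaled L-moments* (*RL-moments*) based on a reference distribution $F_0$, and their ratios, are

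$$\rho_{F_0,r}(F)=\frac1r\sum_{k=0}^{r-2}(-1)^{r-2-k}\binom{r-2}{k}\frac{\delta_{(k+1):r}(F)}{\delta_{(k+1):r}(F_0)},\qquad \rho^*_{F_0,r}=\frac{\rho_{F_0,r}}{\rho_{F_0,2}}.\tag{2}$$

They vanish at $F_0$ for $r\ge3$ and have unbiased estimators. An et al. worked mainly with $F_0=\Phi$, and suggested the same construction for any symmetric reference.

We ask whether (1) survives rescaling. For symmetric $F_0$, An et al. showed that the ratios of orders three and four are affine functions of the classical ones, which settles those orders. They also observed that this relationship breaks down at order five. The closest results for all orders that we know are (1) and the bounds of Hosking (2007) for trimmed L-moments. Both concern functionals generated by Jacobi polynomials. In (2), the reciprocal reference spacings perturb every term of an alternating sum with exponentially large terms, and the cancellation behind (1) may be lost.

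The answer depends on the behaviour of $F_0^{-1}$ at complex arguments. For the Gaussian reference, (1) has an exact analogue. For the Laplace reference, the best bound is $2^{r+o(r)}$ along a sequence of orders.

Section 2 reduces the question to the size of a polynomial. Section 3 gives sharp bounds for a class of references containing the uniform and Gaussian distributions. Section 4 characterizes subexponential growth, and Section 5 draws the consequences for estimation. All proofs are in the Supplementary Material that follows the text.

## 2. Mathematical preliminaries

Let $\mathcal F$ be the class of absolutely continuous distribution functions $F$ that have finite mean and are strictly increasing on $\{0<F<1\}$. Throughout, $F,F_0\in\mathcal F$ have quantile functions $Q,Q_0$. We write $\phi=\Phi'$, and $\|\cdot\|$ for the supremum norm on $[0,1]$. The quantities of interest are

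$$M_r(F_0)=\sup_{F\in\mathcal F}|\rho^*_{F_0,r}(F)|,\qquad \kappa(F_0)=\limsup_{r\to\infty}M_r(F_0)^{1/r}.$$

### 2.1 RL-moments as averages of polynomials

Put $W_F(du)=u(1-u)\,dQ(u)$. This measure has total mass $\lambda_2(F)$, has no atoms, and charges every subinterval of $(0,1)$. Write $W=W_{F_0}$, and let $w(u)=u(1-u)Q_0'(u)$ be its density when it has one. For $n\ge1$ and $0\le\operatorname{Re}\sigma\le1$, define

$$h_n(\sigma)=(n+1)\binom{n}{n\sigma}\int u^{n\sigma}(1-u)^{n(1-\sigma)}\,W(du),\tag{3}$$

with the binomial coefficient given by gamma functions. Define also

$$p_n(u)=\sum_{k=0}^n(-1)^{n-k}\binom nk^2\frac{u^k(1-u)^{n-k}}{h_n(k/n)}.\tag{4}$$

For the standard logistic reference, $w=1$ and $h_n=1$, and $p_n$ is the shifted Legendre polynomial $P_n^*$. We use the classical fact that $\|P_n^*\|=1$.

**Theorem 2.1.** For $r=n+2\ge3$,

$$\rho_{F_0,r}(F)=\frac{n+1}{n+2}\int p_n\,dW_F,\qquad M_r(F_0)=\frac{n+1}{n+2}\,\delta_{1:2}(F_0)\,\|p_n\|.$$

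*Proof.* See Subsection S.1. ∎

### 2.2 Two classes of functions

A positive function $w$ on $(0,1)$ is *operator concave* if and only if

$$w(u)=c_0+c_1z-\int_{(-1,1)}\frac{z^2}{1-\ell z}\,\nu(d\ell),\qquad z=2u-1,\tag{5}$$

for real constants $c_0,c_1$ and a finite positive measure $\nu$ (Bhatia, 1997, Section V.4). Positivity of $w$ excludes atoms at $\pm1$.

A *complete Bernstein function* is a finite function on $(0,\infty)$ of the form

$$I(v)=c_0+c_1v+\int_{(0,\infty)}\frac{v}{v+\tau}\,\mu(d\tau),\qquad c_0,c_1\ge0,\quad\mu\ge0.\tag{6}$$

If $I\not\equiv0$ has this form, so does $v/I(v)$ (Schilling, Song and Vondraček, 2012, Proposition 7.1).

## 3. Sharp bounds for the RL-moment ratios

Under operator concavity, the best bound at each order is determined by the two extreme spacings of the reference.

**Theorem 3.1.** Suppose that $W$ has a positive operator concave density $w$. Then, for every $r\ge3$ and $F\in\mathcal F$,

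$$|\rho^*_{F_0,r}(F)|<M_r(F_0)=\frac{\delta_{1:2}(F_0)}{\min\{\delta_{1:r}(F_0),\,\delta_{(r-1):r}(F_0)\}}.$$

*Proof.* See Subsection S.2. ∎

The logistic, exponential and uniform references qualify, with $w=1$, $w=u$ and $w=u(1-u)$. In the uniform case $\rho^*_{F_0,r}=(r+1)\lambda_r^*/3$ and the bound is $(r+1)/3$, so the theorem contains (1). The Gaussian reference also qualifies, although this is less evident.

**Theorem 3.2.** The function $u(1-u)/\phi(\Phi^{-1}(u))$ is operator concave. Consequently, for every $r\ge3$ and $F\in\mathcal F$,

$$|\rho^*_{\Phi,r}(F)|<M_r(\Phi)=\frac{2}{\sqrt\pi\,\delta_{1:r}(\Phi)}.$$

Moreover, $M_r(\Phi)\sim\{(8/\pi)\log r\}^{1/2}$ as $r\to\infty$.

*Proof.* See Subsection S.3. ∎

The bound is $4/3$ for $r=3$, about $1.54$ for $r=4$ and about $2.10$ for $r=10$. Dividing by it puts the Gaussian RL-moment ratios of all orders on the scale of (1).

## 4. Growth rates for a general reference

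### 4.1 The disc criterion

Let $D=\{\sigma\in\mathbb C:|\sigma-\frac12|<\frac12\}$. We say that $Q_0$ is *locally conformal* on a disc centred at $\frac12$ if it extends from the real diameter to a holomorphic function on that disc whose derivative has no zeros.

**Theorem 4.1.** For every $F_0\in\mathcal F$ we have $1\le\kappa(F_0)\le2$. Moreover:

a. $\kappa(F_0)=1$ if and only if $Q_0$ is locally conformal on $D$.

b. $\kappa(F_0)<2$ if and only if $Q_0$ is locally conformal on some disc centred at $\frac12$.

*Proof.* See Subsection S.4. ∎

No symmetry or additional smoothness of $F_0$ is assumed, and part a places no condition on the growth of the extension near the boundary of $D$. A single point of $(0,1)$ at which $Q_0$ is not analytic forces $\kappa>1$. If that point is $\frac12$, the rate is the largest possible. The rate $\kappa$ is an upper limit, and we do not determine its value when it lies strictly between 1 and 2.

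Necessity is the harder direction. We show that a bound on $p_n$ prevents $h_n$ from having complex zeros, and that the absence of zeros forces $W$ to have an analytic density.

### 4.2 Comparison among reference distributions

Let $h^*\approx0.934$ solve $\int_0^{1/\sqrt{h^*}}e^{x^2/2}dx=\sqrt{\pi/2}$.

**Theorem 4.2.** The following growth rates hold.

| Reference distribution | Growth rate |
|---|---|
| Laplace; symmetric triangular | $\kappa=2$ |
| Huber's least favourable distribution, with any cutoff in $(0,\infty)$ | $1<\kappa<2$ |
| $\frac12\mathcal N(-m,1)+\frac12\mathcal N(m,1)$, $m\ge1$ | $1<\kappa<2$ |
| Tukey's $h$ distribution, $0\le h<1$ | $\kappa=1$ if $h\le h^*$; otherwise $1<\kappa<2$ |
| Tukey's lambda distribution, $\lambda>-1$ | $\kappa=1$ if $\lambda\le3$; otherwise $1<\kappa<2$ |

*Proof.* See Subsection S.5. ∎

All these references are symmetric. The second row shows that replacing arbitrarily remote Gaussian tails by exponential ones destroys the slow growth in Theorem 3.2. The third shows that an entire density is not enough.

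## 5. Estimation and robustness

The number $M_r$ describes the worst distribution $F$. Its growth rate also governs the sampling error at a fixed one. The sample RL-moment $\hat\rho_{N,r}$ from $N$ observations is the U-statistic whose kernel is (2) with the numerator spacings replaced by observed spacings. Equivalently, it is the corresponding linear combination of sample L-moments.

**Theorem 5.1.** Let $F_0\in\mathcal F$, and let $F\in\mathcal F$ have bounded density and finite variance. For each fixed $r\ge3$,

$$N^{1/2}\{\hat\rho_{N,r}-\rho_{F_0,r}(F)\}\xrightarrow{d}\mathcal N(0,s_r^2),\qquad c\,r^{-4}M_r(F_0)\le s_r\le C\,r^2M_r(F_0),$$

where $c,C>0$ do not depend on $r$. In particular, $\limsup_r s_r^{1/r}=\kappa(F_0)$.

*Proof.* See Subsection S.6. ∎

Thus the Laplace RL-moments are unstable even when the data are exactly Laplace. An et al. (2019) assessed robustness through the growth of the influence function at large arguments. That criterion does not detect the present effect. Subsection S.6 shows that, for every reference, the slopes of the influence function at the two ends of the support of $F$ have magnitude $e^{o(r)}$.

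## SUPPLEMENTARY MATERIAL

Below, $r=n+2$, and $c,C$ are positive constants that may change from line to line.

### S.1 Proof of Theorem 2.1

Integrating $P(X_{j:r}\le x<X_{(j+1):r})$ over $x$ gives

$$\delta_{(k+1):r}(F)=\binom r{k+1}\int u^k(1-u)^{n-k}\,W_F(du).\tag{7}$$

Substitution in (2) proves the first formula. Since $\rho_{F_0,2}(F)=\lambda_2(F)/\delta_{1:2}(F_0)$, the ratio $\rho^*_{F_0,r}(F)$ is $\frac{n+1}{n+2}\delta_{1:2}(F_0)$ times the mean of $p_n$ under $W_F/\lambda_2(F)$.

Taking $Q'$ to be a small positive constant plus a narrow continuous bump makes this probability measure approach any point mass in $(0,1)$. This proves the second formula. ∎

### S.2 Proof of Theorem 3.1

Let $\mathcal M\subset\mathbb R^{n+1}$ be the closed convex cone generated by the vectors $(x^k)_{k=0}^n$, $x>0$. It is closed under reversal of coordinates and under coordinatewise products, hence under coordinatewise exponentiation. Following Schoenberg's (1938) use of exponentials, put

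$$\mathcal C=\{g\in\mathbb R^{n+1}: (e^{-\tau g_k})_k\in\mathcal M\text{ for all }\tau>0\}.$$

This is a closed convex cone that contains $-\mathcal M$ and every vector that is affine in $k$.

We have $h_n(k/n)=Ew(V_k)$, where $V_k\sim\mathrm{Beta}(k+1,n-k+1)$. For $0<x<1$, expansion in powers of $x$ gives

$$E(1-xV_k)^{-1}=\sum_{j\ge0}\frac{(k+1)_j}{(n+2)_j}x^j=E(1-xV_0)^{-k-1},$$

where $(\cdot)_j$ is the rising factorial. As a vector in $k$, the right side belongs to $\mathcal M$.

Set $Z_k=2V_k-1$. Taking $x=2\ell/(1+\ell)$ shows that $(E(1-\ell Z_k)^{-1})_k\in\mathcal M$ for $0<\ell<1$. Reversal gives the same for $-1<\ell<0$. Now $EZ_k$ is affine in $k$, and

$$-\frac{z^2}{1-\ell z}=\frac1{\ell^2}\Big(1+\ell z-\frac1{1-\ell z}\Big).$$

So $(-E\{Z_k^2/(1-\ell Z_k)\})_k\in\mathcal C$ for $0<|\ell|<1$, and for $\ell=0$ by continuity. By (5), $(h_n(k/n))_k\in\mathcal C$. Therefore

$$\Big(\frac1{h_n(k/n)}\Big)_k=\int_0^\infty\big(e^{-\tau h_n(k/n)}\big)_k\,d\tau\in\mathcal M.$$

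Every $g\in\mathcal M$ satisfies, for $0\le u\le1$,

$$\Big|\sum_k(-1)^{n-k}\binom nk^2u^k(1-u)^{n-k}g_k\Big|\le(1-u)g_0+ug_n.$$

It suffices to check this for $g_k=x^k$. The left side is then

$$(1-u+xu)^n\Big|P_n^*\Big(\frac{xu}{1-u+xu}\Big)\Big|\le(1-u+xu)^n\le1-u+ux^n.$$

Since $|p_n(0)|=1/h_n(0)$ and $p_n(1)=1/h_n(1)$, we obtain $\|p_n\|=1/\min\{h_n(0),h_n(1)\}$. By (7),

$$h_n(0)=\tfrac{n+1}{n+2}\delta_{1:r}(F_0),\qquad h_n(1)=\tfrac{n+1}{n+2}\delta_{(r-1):r}(F_0).\tag{8}$$

Theorem 2.1 now gives the value of $M_r$. Finally, $p_n$ has degree $n\ge1$, so $|p_n|$ attains its maximum at only finitely many points. As $W_F$ has no atoms, the inequality is strict. ∎

### S.3 Proof of Theorem 3.2

We first continue $Z=\Phi^{-1}$ to the slit plane $\mathbb C\setminus((-\infty,0]\cup[1,\infty))$. This continuation is classical, and we include the short argument.

The expansion $1-\Phi(z)\sim\phi(z)/z$ holds uniformly as $z\to\infty$ in $\operatorname{Re}z\ge0$. Together with symmetry and the absence of zeros of $\phi$, it gives

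$$|\phi(z)|\ge c\min\{|\Phi(z)|,|1-\Phi(z)|\},\qquad z\in\mathbb C.$$

Along any polygonal path in the slit plane, a continuation of $Z$ therefore has bounded derivative $1/\phi(Z)$. It has a finite limit at any point up to which it has been continued, and the inverse function theorem carries it past that point. The monodromy theorem gives a holomorphic $Z$ on the slit plane with $\Phi(Z(u))=u$.

If $u$ is not real, neither is $Z(u)$. Since $Z'>0$ on $(0,1)$, the function $Z$ maps the upper half-plane into itself. The measure in its Nevanlinna representation does not charge $(0,1)$. It is symmetric about $\frac12$, because $Z(1-u)=-Z(u)$. Pairing symmetric points gives

$$\frac{Z(u)}{2u-1}=c_1+\int_{[0,\infty)}\frac{\mu(dx)}{v+x},\qquad v=u(1-u),$$

with $c_1\ge0$ and $\mu\ge0$.

Write $\phi(Z(u))=I(v)$. Then $I(0+)=0$ and $I'(v)=Z(u)/(2u-1)$. Hence $\mu(\{0\})=0$ and

$$I(v)=c_1v+\int\log(1+v/x)\,\mu(dx)=c_1v+\int_0^\infty\frac v{v+\tau}\,\frac{\mu((0,\tau])}{\tau}\,d\tau.$$

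So $I$ extends to a complete Bernstein function, and $w=v/I(v)$ has the form (6). With $z=2u-1$ and $\ell=(1+4\tau)^{-1/2}$, we have $v=(1-z^2)/4$ and

$$\frac v{v+\tau}=\ell^2-\frac{\ell^2(1-\ell^2)}2\Big(\frac{z^2}{1-\ell z}+\frac{z^2}{1+\ell z}\Big).$$

Thus $w$ has the form (5). Theorem 3.1 applies, with $\delta_{1:2}(\Phi)=2/\sqrt\pi$.

The function $w$ is bounded, and $w(u)\sim\{2\log(1/u)\}^{-1/2}$ as $u\downarrow0$. For $0<\epsilon<1$, the variable $V_0$ lies in $[n^{-1-\epsilon},n^{-1+\epsilon}]$ with probability $1-O(n^{-\epsilon})$. Hence $h_n(0)=Ew(V_0)\sim(2\log n)^{-1/2}$, and (8) completes the proof. ∎

### S.4 Proof of Theorem 4.1

By Theorem 2.1, $\kappa=\limsup\|p_n\|^{1/n}$. A sequence of functions is *exponentially small* on a set if its modulus there is at most $e^{-cn}$ for all large $n$. Asymptotic estimates are uniform on compact sets. We write $\sigma=a+ib$.

#### S.4.1 Basic estimates

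Let $H(\sigma)=-\sigma\log\sigma-(1-\sigma)\log(1-\sigma)$. For $\sigma\in D$ and $0<u<1$, Stirling's formula and maximization over $u$ give

$$\Big|\binom n{n\sigma}\Big|\asymp n^{-1/2}e^{n\operatorname{Re}H(\sigma)},\qquad |u^{n\sigma}(1-u)^{n(1-\sigma)}|\le e^{-nH(a)}.\tag{9}$$

Since $\operatorname{Re}H(\sigma)-H(a)=O(b^2)$, it follows that

$$|h_n(\sigma)|\le e^{Cnb^2+o(n)}.\tag{10}$$

For real $a\in[0,1]$, the number $h_n(a)$ is the ratio of the integrals of $u^{na}(1-u)^{n(1-a)}$ against $W$ and against Lebesgue measure. On $[(1-\epsilon)a,(1-\epsilon)a+\epsilon]$ the integrand is at least $(1-\epsilon)^n$ times its maximum. The $W$-measure of these intervals is bounded below for fixed $\epsilon$. Hence

$$h_n(a)=e^{o(n)}\quad\text{uniformly on }[0,1].\tag{11}$$

Since $1/h_n(0)\le\|p_n\|\le2^n/\min_kh_n(k/n)$, this proves $1\le\kappa\le2$.

Let $\psi(t)=\log(1+e^t)$. The map $\sigma=\psi'(t)$ takes the strip $S=\{|\operatorname{Im}t|<\pi/2\}$ conformally onto $D$, and $H(\sigma)=\psi(t)-\sigma t$. We use it to regard functions on $D$ as functions on $S$, and $W$ as a measure on $\mathbb R$. Where $w$ exists, $W(d\zeta)=w(\zeta)\psi''(\zeta)d\zeta$. Put

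$$\Delta(\zeta,t)=\psi(\zeta)-\psi(t)-\psi'(t)(\zeta-t)=(\zeta-t)^2\int_0^1(1-x)\,\psi''(t+x(\zeta-t))\,dx.\tag{12}$$

Then (3) and (9) give

$$h_n(t)=c_n(t)\int_{\mathbb R}e^{-n\Delta(\zeta,t)}W(d\zeta),\qquad 1=c_n(t)\int_{\mathbb R}e^{-n\Delta(\zeta,t)}\psi''(\zeta)\,d\zeta,\tag{13}$$

where $c_n(t)=O(\sqrt n)$.

As $\psi''(t)=1/(2+2\cosh t)$, on the closed strip we have

$$\operatorname{Re}\psi''>0,\qquad|\psi''|\le\tfrac12,\qquad|\arg\psi''(t)|\le|\operatorname{Im}t|.$$

Fix $\alpha,\beta>0$ with $2\alpha+\beta<\pi/2$. Suppose that $|\operatorname{Im}\zeta|,|\operatorname{Im}t|\le\beta$, and that the segment from $t$ to $\zeta$ is inclined at most $\alpha$ to the horizontal. On this segment, $(\zeta-t)^2\psi''$ has argument at most $2\alpha+\beta$ in modulus. For $t$ in a compact set, (12) therefore gives

$$\operatorname{Re}\Delta(\zeta,t)\ge c\min\{|\zeta-t|^2,1\}.\tag{14}$$

#### S.4.2 Sufficiency

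Suppose that $w$ is holomorphic and zero-free on $S$ (case a), or near $t=0$ (case b). Let $t$ range over any compact subset of $S$ in case a, and over a small closed disc about $0$ in case b. Choose $\beta$ and then $\alpha$ as above.

In (13), replace a segment of the real line by the two sides, of inclination $\alpha$, of a triangle with apex $t$. Then (14) holds along the whole path. On this path, $W(d\zeta)-w(t)\psi''(\zeta)d\zeta$ has bounded total variation, and it has density $O(|\zeta-t|)$ within a fixed distance of $t$. Hence

$$h_n(t)=w(t)+O(n^{-1/2}).$$

So for large $n$, the functions $1/h_n$ are holomorphic and uniformly bounded near $\{|\sigma-\frac12|\le R\}$. Here $R<\frac12$ is arbitrary in case a and small in case b.

We now use the Nörlund–Rice integral for an alternating sum (Flajolet and Sedgewick, 1995). Choose $R_n\to R$ with $n(\frac12-R_n)\in\mathbb Z+\frac12$. For $0<u<1$, the terms of (4) with $|k/n-\frac12|<R_n$ add up to

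$$\frac{(-1)^nn}{2i}\oint_{|\sigma-1/2|=R_n}\binom n{n\sigma}^2\frac{u^{n\sigma}(1-u)^{n(1-\sigma)}}{h_n(\sigma)\sin\pi n\sigma}\,d\sigma.$$

On this circle, $|\sin\pi n\sigma|\ge ce^{\pi n|b|}$. By (9), the integrand has modulus at most $e^{nU(\sigma)+o(n)}$, where

$$U(\sigma)=2\operatorname{Re}H(\sigma)-H(a)-\pi|b|.$$

By (11), the remaining terms of (4) contribute at most $e^{nH(1/2-R)+o(n)}$, and $H(\frac12-R)=U(\frac12-R)$. Thus

$$\log\kappa\le\max_{|\sigma-1/2|=R}U(\sigma).$$

The function $U$ is continuous on $\overline D$. At nonreal points of $\partial D$ we have $|\sigma|^2=a$, $|1-\sigma|^2=1-a$ and $|\arg\{\sigma/(1-\sigma)\}|=\pi/2$. These identities give $U=0$ on $\partial D$. Letting $R\uparrow\frac12$ proves $\kappa=1$ in case a.

Near the centre,

$$U(\sigma)=\log2-2(a-\tfrac12)^2+4b^2-\pi|b|+O(|\sigma-\tfrac12|^4).$$

Taking $R$ small proves $\kappa<2$ in case b.

#### S.4.3 Absence of zeros implies analyticity

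The first step of the next proof is a compactness argument of the kind used by Yang and Lee (1952). It controls only $n^{-1}\log h_n$. We pass to $h_n$ itself by a quadratic iteration on shrinking discs, a device familiar from Kolmogorov–Arnold–Moser theory.

**Lemma S.1.** Let $V\subset D$ be a connected open set meeting the real axis. Suppose that each compact subset of $V$ contains no zero of $h_n$ for large $n$. Then $h_n$ converges locally uniformly on $V$ to a zero-free holomorphic function, and this function is a density of $W$ on $V\cap\mathbb R$.

*Proof.* The harmonic functions $n^{-1}\log|h_n|$ are locally bounded above by (10), and they tend to zero on the real axis by (11). By Harnack's principle they form a precompact family.

Any limit vanishes on the real axis and is at most $Cb^2$ on both sides of it. Its gradient therefore vanishes on an interval, so the limit is identically zero. Thus $\log|h_n|=o(n)$ on $V$.

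Multiplying the integrand defining $h_{n-1}$ by $u+(1-u)$ gives

$$h_{n-1}(\sigma)=q\,h_n\Big(\sigma+\frac{1-\sigma}n\Big)+(1-q)\,h_n\Big(\sigma-\frac\sigma n\Big),\qquad q=\frac{(n-1)\sigma+1}{n+1}.\tag{15}$$

The weighted mean of the two shifts is $(1-2\sigma)/\{n(n+1)\}$.

Fix a closed disc $\{|\sigma-\sigma_0|\le R\}\subset V$. For $\varrho\le R$, put

$$L_n(\varrho)=1+\max_{|\sigma-\sigma_0|\le\varrho}\big|\log|h_n(\sigma)|\big|.$$

Let $0<d<\varrho$. On the disc of radius $\varrho-d/2$, interior estimates for harmonic functions bound the first two derivatives of $\log h_n$ by $CL_n(\varrho)/d$ and $CL_n(\varrho)/d^2$. Taylor's formula in (15) then gives absolute constants $c_0,C_0>0$ such that

$$\max_{|\sigma-\sigma_0|\le\varrho-d}\Big|\log\frac{h_{n-1}(\sigma)}{h_n(\sigma)}\Big|\le C_0\Big(\frac{L_n(\varrho)}{nd}\Big)^2\quad\text{whenever}\quad\frac{L_n(\varrho)}{nd}\le c_0.\tag{16}$$

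Set $\varrho_j=R(1+2^{-j})/2$ and $d_j=\varrho_j-\varrho_{j+1}=R2^{-j-2}$. Choose $\epsilon>0$ with $4\epsilon/R\le c_0$ and $16C_0\epsilon/R^2\le1/16$. Then choose $n_0$ such that $L_n(R)\le\epsilon n$ for $n\ge n_0$, and put $n_j=16^jn_0$. We claim that

$$L_n(\varrho_j)\le\epsilon8^{-j}n\qquad\text{for }n\ge n_j.\tag{17}$$

This holds for $j=0$. If it holds for $j$, then $L_n(\varrho_j)/(nd_j)\le(4\epsilon/R)4^{-j}$ for $n\ge n_j$. Summing (16) gives, for $n\ge n_{j+1}$,

$$L_n(\varrho_{j+1})\le\epsilon8^{-j}n_j+nC_0(4\epsilon/R)^216^{-j}\le\epsilon8^{-j}n\big(\tfrac1{16}+\tfrac1{16}\big).$$

This proves (17) by induction.

Taking $j$ with $n_j\le n<n_{j+1}$ gives $L_n(R/2)=O(2^j)=O(n^{1/4})$. One more use of (16) gives $\log(h_{n-1}/h_n)=O(n^{-3/2})$ on the disc of radius $R/4$. These increments are summable, so $h_n$ converges there uniformly to a zero-free function. Call the limit on $V$ $h_\infty$.

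Finally, let $g$ be continuous with compact support in $V\cap\mathbb R$. The sum

$$\frac1{n+1}\sum_kg(k/n)h_n(k/n)$$

tends to $\int gh_\infty\,du$. It also equals the $W$-integral of the $n$th Bernstein polynomial of $g$, which tends to $\int g\,dW$. Hence $W=h_\infty\,du$ on $V\cap\mathbb R$. ∎

We exclude zeros with the following two facts.

**Lemma S.2.** Let $E_n$ be holomorphic functions on a common open set.

(i) Suppose that $|E_n|\le e^{n\chi+o(n)}$ on the boundary of a closed disc in this set, where $\chi$ is bounded and has negative mean. Then $E_n$ is exponentially small near the centre.

(ii) Suppose that, near $a_0\in(0,1)$, the function $E_n$ vanishes at all points $k/n$ and satisfies

$$|E_n(\sigma)|\le\exp\{n\gamma|b|+Cn|\sigma-a_0|^2+o(n)\}$$

for some $\gamma<\pi$. Then $E_n$ is exponentially small near $a_0$.

*Proof.* For (i), subharmonicity bounds $n^{-1}\log|E_n|$ by the Poisson integral of $\chi$ plus $o(1)$. That integral is negative near the centre.

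For (ii), the quotient $E_n(\sigma)/\sin\pi n\sigma$ is holomorphic. Its modulus is at most $e^{n\chi+o(n)}$, with

$$\chi=-(\pi-\gamma)|b|+C|\sigma-a_0|^2.$$

Outside the discs of radius $1/(4n)$ about the points $k/n$, this follows from $|\sin\pi n\sigma|\ge ce^{\pi n|b|}$. Inside them it follows from the maximum principle. The mean of $\chi$ on a small circle about $a_0$ is negative. Apply (i), multiply by the sine and shrink the neighbourhood. ∎

#### S.4.4 Necessity in part b

We construct an approximate reciprocal of $h_n$ from $p_n$. Put

$$A_n(x)=\sum_k\binom nk^2\frac{x^k}{h_n(k/n)}=(x-1)^np_n\Big(\frac x{x-1}\Big).$$

Bernstein's growth inequality states that $|p_n(u)|\le\|p_n\||z|^n$ when $2u-1=(z+z^{-1})/2$ and $|z|\ge1$. Taking $z=(e^\zeta+1)/(e^\zeta-1)$ gives

$$|A_n(e^{2\zeta})|\le\|p_n\|\,|1+e^\zeta|^{2n},\qquad|\operatorname{Im}\zeta|\le\pi/2.\tag{18}$$

For real $y$, define

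$$G_{n,y}(\sigma)=\binom n{n\sigma}^{-2}\frac1{\pi i}\int_{y-i\pi/2}^{y+i\pi/2}A_n(e^{2\zeta})e^{-2n\sigma\zeta}\,d\zeta,\qquad E_{n,y}=G_{n,y}h_n-1.\tag{19}$$

These functions are holomorphic on $D$. At $\sigma=k/n$ the integral extracts the $k$th coefficient of $A_n$, so $E_{n,y}(k/n)=0$.

Suppose that $\kappa<2$. By (18), there are $\beta\in(0,\pi/2)$ and $c>0$ such that, for large $n$,

$$|A_n(e^{2i\theta})|\le4^ne^{-cn}\qquad\text{for }\beta\le|\theta|\le\pi/2.$$

For all $\theta$, (11) gives $|A_n(e^{2i\theta})|\le A_n(1)\le4^ne^{o(n)}$. Using (9), we obtain, for $\sigma$ near $\frac12$ with $\pi|b|\le c$,

$$|G_{n,0}(\sigma)|\le\exp\{2n\beta|b|+Cn|\sigma-\tfrac12|^2+o(n)\}.$$

By (10), $E_{n,0}$ satisfies a bound of the same form. Lemma S.2(ii) shows that it is exponentially small near $\frac12$. Since $E_{n,0}=-1$ at a zero of $h_n$, there are no such zeros near $\frac12$ for large $n$. By Lemma S.1, $Q_0$ is locally conformal on a disc centred at $\frac12$.

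#### S.4.5 Necessity in part a

Suppose that $\kappa=1$. We work in the coordinate $t\in S$.

*Step 1: bounds for the approximate reciprocals.* By (9) and (18), the integrand in (19), including the binomial factor, has modulus at most

$$\exp\{2n\operatorname{Re}\Delta(\zeta,t)+o(n)\}.$$

If $\operatorname{Re}\zeta=\operatorname{Re}t$ and $\zeta\ne t$, then $\operatorname{Re}\Delta(\zeta,t)<0$ by (12). In particular, $|G_{n,\operatorname{Re}t}(t)|\le e^{o(n)}$.

By Cauchy's theorem, $G_{n,y}-G_{n,y'}$ is an integral over two horizontal segments at heights $\pm\pi/2$. When $y,y'$ are close to $\operatorname{Re}t$, continuity gives $\operatorname{Re}\Delta\le-c$ on these segments. Hence each $t_1\in S$ is the centre of an open disc $B(t_1)$ such that

$$|G_{n,y}(t)|\le e^{o(n)}\quad\text{and}\quad G_{n,y}(t)-G_{n,y'}(t)\text{ is exponentially small},\tag{20}$$

uniformly for $t\in B(t_1)$ and $y,y'\in\operatorname{Re}B(t_1)$.

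Call $t_1$ *regular* if, on some neighbourhood of it, the functions $h_n$ are uniformly bounded and $E_{n,\operatorname{Re}t_1}$ is exponentially small. Let $\mathcal R$ be the set of regular points. By (20), $\mathcal R$ is open. Also, for any $t_1\in S$, the function $E_{n,\operatorname{Re}t_1}$ is exponentially small on compact subsets of $\mathcal R\cap B(t_1)$.

Compact subsets of $\mathcal R$ eventually contain no zeros of $h_n$. By Lemma S.1, it therefore suffices to prove that $\mathcal R=S$.

*Step 2: real points are regular.* For real $t_1$, the bounds (10) and (20) allow us to apply Lemma S.2(ii) to $E_{n,t_1}$ with $\gamma=0$. Lemma S.1 then shows that $h_n$ is uniformly bounded near $t_1$. So $\mathbb R\subset\mathcal R$. By Lemma S.1 again, $W$ has a density $w$ that extends holomorphically to the component of $\mathcal R$ containing $\mathbb R$.

*Step 3: an expanding family of domains.* Fix $\alpha,\beta>0$ with $2\alpha+\beta<\pi/2$, and $\epsilon>0$ with $2\sqrt{\epsilon\beta}\le\frac12\tan\alpha$. Put

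$$\Omega_\tau=\{y+i\theta:|\theta|+\epsilon y^2<\tau\}.$$

Let $\tau\in(0,\beta]$ be the largest value with $\Omega_\tau\subset\mathcal R$. Suppose that $\tau<\beta$. We show that every $t_1\in\partial\Omega_\tau$ is regular. By Step 2 and conjugation, we may assume that $\operatorname{Im}t_1>0$.

For $0<\tau'<\tau$, move the path in (13) to the graph of $y\mapsto(\tau'-\epsilon y^2)_+$. Its slope is at most $\frac12\tan\alpha$ in modulus. For $t$ near $t_1$, the vertical distance $d$ from $t$ to this graph is at most $2|t-t_1|+\tau-\tau'$.

At points of the graph with $|\operatorname{Re}(\zeta-t)|\ge2d/\tan\alpha$, (14) gives $\operatorname{Re}\Delta\ge0$. At the remaining points, (12) gives $|\Delta|\le Cd^2$, with $C$ independent of $\tau'$. Hence $|h_n(t)|\le e^{Cnd^2+o(n)}$. Letting $\tau'\uparrow\tau$ and using (20), we find that $E_n=E_{n,\operatorname{Re}t_1}$ satisfies

$$|E_n(t)|\le\exp\{Cn|t-t_1|^2+o(n)\}\qquad\text{near }t_1.\tag{21}$$

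*Step 4: crossing the boundary.* As in Hopf's boundary lemma, we offset the quadratic loss in (21) by a linear gain inside the domain. Choose an open disc of centre $t_2$ and radius $R$ that lies in $\Omega_\tau\cap B(t_1)$ and has $t_1$ on its boundary.

On the concentric circle of radius $R/2$, the function $E_n$ is exponentially small. For fixed $0<\eta<R/2$, we also have $|E_n|\le1$ on the concentric circle of radius $R-\eta/4$, for large $n$. Hadamard's three circles theorem gives, for large $n$,

$$|E_n(t)|\le e^{-c'n\eta}\qquad\text{for }|t-t_2|\le R-\eta/2,$$

where $c'>0$ does not depend on $\eta$.

This disc contains a quarter of the circle $|t-t_1|=\eta$. Let $\chi=-c'\eta$ on that quarter. On the rest of the circle, let $\chi=C\eta^2$, as permitted by (21). For small $\eta$, the mean of $\chi$ is negative. By Lemma S.2(i), $E_n$ is exponentially small on a disc about $t_1$. Lemma S.1, applied to the union of this disc and $\Omega_\tau$, shows that $h_n$ is uniformly bounded near $t_1$. So $t_1$ is regular.

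Thus the compact set $\overline{\Omega_\tau}$ lies in the open set $\mathcal R$, which contradicts the maximality of $\tau$. Hence $\Omega_\beta\subset\mathcal R$. Letting $\epsilon\downarrow0$ and then $\beta\uparrow\pi/2$, with $\alpha$ chosen accordingly, gives $\mathcal R=S$. This completes the proof of Theorem 4.1. ∎

### S.5 Proof of Theorem 4.2

For the Laplace and triangular distributions, $Q_0'$ is proportional to $\min(u,1-u)^{-1}$ and $\min(u,1-u)^{-1/2}$, respectively. Neither is differentiable at $\frac12$, so $\kappa=2$. In every other case, $Q_0$ is analytic near $\frac12$ with positive derivative. Hence $\kappa<2$, and it remains to test Theorem 4.1a.

Huber's density with cutoff $k$ is proportional to $e^{-x^2/2}$ for $|x|\le k$ and to $e^{k^2/2-k|x|}$ otherwise. It is not analytic at $k$, so $\kappa>1$.

The mixture density is $f_0(x)=\phi(m)e^{-x^2/2}\cosh mx$. For $0\le x\le\pi/(2m)$, the inequality $\cos mx\le e^{-m^2x^2/2}$ gives $0\le f_0(ix)\le\phi(1)$. Since $\phi(1)\pi/2<\frac12$, the function $F_0$ maps the segment from $0$ to $i\pi/(2m)$ into $D$. If $Q_0$ were holomorphic on $D$, the identity $Q_0'(F_0)f_0=1$ would hold along this segment. But $f_0$ vanishes at its endpoint, so $\kappa>1$.

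For Tukey's $h$ distribution, $Q_0=Ze^{hZ^2/2}$ with $Z$ as in Subsection S.3. Thus $Q_0$ is holomorphic on $D$, and

$$Q_0'=(1+hZ^2)e^{hZ^2/2}/\phi(Z).$$

We have $\Phi(Z(u))=u$, and $Z(\Phi(ix))=ix$ for real $x$ by analytic continuation. For $h>0$, the zeros of $Q_0'$ in the slit plane are therefore exactly

$$\Phi(\pm i/\sqrt h)=\frac12\pm\frac i{\sqrt{2\pi}}\int_0^{1/\sqrt h}e^{x^2/2}\,dx.$$

They lie in $D$ if and only if $h>h^*$. For $h=0$ there are no zeros.

For Tukey's lambda distribution,

$$Q_0'=u^{\lambda-1}+(1-u)^{\lambda-1}=(1-u)^{\lambda-1}(1+e^{(\lambda-1)t}),\qquad u=\psi'(t).$$

This has no zero in $S$ if and only if $|\lambda-1|\le2$. ∎

### S.6 Proof of Theorem 5.1

The kernel of the U-statistic is square integrable. By Hoeffding's (1948) central limit theorem, the stated convergence holds with $s_r^2=\operatorname{Var}\mathrm{IF}(X)$, where $\mathrm{IF}$ is the influence function of $\rho_{F_0,r}$ at $F$.

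Put $K(u)=\frac{n+1}{n+2}u(1-u)p_n(u)$. The calculation in Subsection S.1 gives $\rho_{F_0,r}(G)=\int K(G(y))\,dy$ for every distribution $G$ with finite mean. Therefore

$$\mathrm{IF}(x)=\int K'(F(y))\{1(y\ge x)-F(y)\}\,dy,\qquad \mathrm{IF}'(x)=-K'(F(x)).$$

At the ends of the support, the slopes have magnitudes $|K'(0)|$ and $|K'(1)|$. Both are $e^{o(r)}$ by (11).

Markov's inequality states that $\|P'\|\le2r^2\|P\|$ for polynomials $P$ of degree at most $r$. Together with $K(0)=K(1)=0$, it gives

$$\tfrac14\|p_n\|\le\|K'\|\le r^2\|p_n\|.$$

Since $\mathrm{IF}$ is Lipschitz with constant $\|K'\|$, we have $s_r^2\le\|K'\|^2\operatorname{Var}X$. By Theorem 2.1, this is the upper bound.

Markov's inequality applied to $K'$ gives an interval $J\subset[0,1]$ of length $1/(4r^2)$ on which $K'$ has constant sign and $|K'|\ge\|K'\|/2$. If the density of $F$ is at most $L$, then $dQ\ge du/L$. Hence

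$$s_r^2\ge\frac12\iint_{J\times J}\{\mathrm{IF}(Q(u))-\mathrm{IF}(Q(u'))\}^2\,du\,du'\ge\frac{\|K'\|^2\,|J|^4}{48L^2}.$$

Theorem 2.1 now gives the lower bound. ∎
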